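# Covariance control problems with no Brownian solution: examples and a sharp lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the real line, martingales of maximal variation converge to a function of a Brownian motion. In $\mathbb R^d$, Gensbittel showed that their limit points solve a covariance control problem whose value can be approached within a Brownian filtration. We show that it cannot always be reached there. For the $\ell^1$-variation on three states and an explicit family of terminal laws carried by three rays, the limit is unique, is a function of Walsh's Brownian motion, and is a martingale of no Brownian filtration. For one of these laws, half-Gaussian on each ray, we prove a lower bound valid for every $\varepsilon$-optimal martingale of a Brownian filtration: for small $\varepsilon$, rotating the driving noise by an angle $\theta\le\pi/2$ moves the terminal value by at least a constant times $\min(1,\theta\log(1/\varepsilon))$ in $L^1$. This order is attained. Finally, we compute the limit of the maximal $\ell^\infty$-variation of martingales of probabilities on $k$ states, and show that for $k\ge4$ and any prior with full support, no solution is Brownian.

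*Key words and phrases.* Stochastic control, maximal variation, Walsh's Brownian motion, noise sensitivity.

## 1. Introduction

This work concerns the nature of the solutions of the control problem

$$V_\infty(\mu)=\sup_X\Psi_\infty(X),\qquad \Psi_\infty(X)\triangleq\mathbb E\Big[\int_0^1 r\Big(\frac{d}{dt}\langle X\rangle_t\Big)dt\Big].\tag{1}$$

Here $X$ is a continuous martingale in $\mathbb R^d$ with absolutely continuous bracket, and its terminal law is dominated by $\mu$ in the convex order. Gensbittel [7] obtained (1) as the limit of problems of maximal variation, whose maximizers are equilibrium prices in market games with an informed trader. For $d=1$, De Meyer [5] had identified the limit process: it is $\mathbb E[f(B_1)\mid B_t]$, with $B$ a Brownian motion and $f$ nondecreasing.

Two parts of this description are extended to all dimensions in [7]. The supremum in (1) is unchanged if $X$ is restricted to a Brownian filtration (Lemma 3.6). Under a regularity assumption, the solutions are gradient images of the solutions of a dual control problem (Theorem 4.13). These dual solutions are only specified by their laws, so one may ask whether some solution of (1) can always be built from a Brownian motion. We show that this fails already for $d=2$. In one example we also determine, up to constants, how fast Brownian approximations must degenerate.

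**The problem of maximal variation.** Let $V$ be a function on centered laws satisfying the assumptions A1–A5 of [7], and let

$$V_n(\mu)\triangleq\frac1{\sqrt n}\sup\ \mathbb E\Big[\sum_{j=1}^nV([\![L_j-L_{j-1}\mid L_1,\dots,L_{j-1}]\!])\Big],$$

the supremum being over martingales with $L_0=\mathbb E[L_1]$ and $[\![L_n]\!]\preceq\mu$. The cost in (1) is $r(P)\triangleq\sup\{V(\nu):cov(\nu)=P\}$. Let $\Gamma$ be the convex hull of

$$G\triangleq\{Q\in S^d_+: Tr(\sqrt Q\,M)\le1\text{ whenever }r(MM^T)\le1\}.$$

Let $Q_\Gamma$ be the set of laws of continuous martingales $Z$ with $Z_0=0$ whose bracket has a density with values in $\Gamma$. We use the following results of [7], valid when $\mu$ has a finite second moment.

- (Theorem 1.3, Lemmas 3.3 and 3.6.) The set $Q_\Gamma$ is compact, and $V_n(\mu)$ converges to $V_\infty(\mu)=\max\{\mathbb E\langle L,Z_1\rangle:[\![L]\!]=\mu,\ [\![Z]\!]\in Q_\Gamma\}$.
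- (Theorem 1.4, Lemma 4.2.) Call a martingale $(X,Z)$ an *optimal pair* if $[\![X_1]\!]\preceq\mu$, $[\![Z]\!]\in Q_\Gamma$ and $\mathbb E\langle X_1,Z_1\rangle=V_\infty(\mu)$. The set $\mathcal P_\infty(\mu)$ of laws of $X$ in such pairs is nonempty. Asymptotically maximizing sequences for $V_n(\mu)$, seen as processes $L_{\lfloor nt\rfloor}$, are relatively compact for the Meyer–Zheng topology, with limit points in $\mathcal P_\infty(\mu)$.

**The functions $V$ under study.** Given unit vectors $e_1,\dots,e_k$ spanning $\mathbb R^d$, we take

$$V(\nu)\triangleq\int\max_i|\langle e_i,x\rangle|\,d\nu(x).\tag{2}$$

These functions satisfy A1–A5 (Lemma 2.1). We consider two cases.

- In *the planar case*, $d=2$, $k=3$ and $e_1+e_2+e_3=0$. In the coordinates $p_i=\frac13+\frac23\langle e_i,x\rangle$, this is, up to a constant factor, the $\ell^1$-variation on three states. The two-state problem is that of Mertens and Zamir [11].
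- In *the simplex case*, $d=k$ and $(e_i)$ is the canonical basis. This is the $\ell^\infty$-variation.

**Main results.**

**Definition 1.1.** *A Brownian filtration is the augmented natural filtration of a Brownian motion of some finite dimension. A martingale law is Brownian if it is the law of a martingale of such a filtration.*

Let $W$ be Walsh's Brownian motion on the tripod $\mathbb T\triangleq\bigcup_{i\le3}\mathbb R_+e_i$, started at $0$. Thus $|W|$ is a reflecting Brownian motion, and its excursions choose their rays independently and uniformly.

**Theorem 1.2.** *Consider the planar case. Let $\kappa:\mathbb R_+\to\mathbb R_+$ be continuous, concave and strictly increasing, with $\kappa(0)=0$. Put $F_\kappa(x)\triangleq\kappa(|x|)x/|x|$ and $\mu_\kappa\triangleq[\![F_\kappa(W_1)]\!]$. Then $V_\infty(\mu_\kappa)=\mathbb E[|W_1|\kappa(|W_1|)]$, and the only element of $\mathcal P_\infty(\mu_\kappa)$ is the law of*

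$$X_t=\mathbb E[F_\kappa(W_1)\mid W_t].$$

*This law is not Brownian.*

All asymptotically maximizing sequences therefore converge to this non-Brownian law. The family includes the uniform law on the three segments joining the center of the triangle of probabilities to its vertices. For that law the dual HJB equation has a classical solution (Remark 3.2), so the regularity assumed in Theorem 1.5 of [7] does not help.

Our second result is quantitative. Let $\mu_0\triangleq[\![W_1]\!]$, for which $V_\infty(\mu_0)=1$. A martingale $X$ of the filtration of a Brownian motion $B$ is called *$\varepsilon$-optimal* if $[\![X_1]\!]\preceq\mu_0$ and $\Psi_\infty(X)\ge1-\varepsilon$. Write $X_1=F(B)$, let $\widetilde B$ be an independent copy of $B$, and define

$$B^\theta\triangleq\cos\theta\,B+\sin\theta\,\widetilde B,\qquad\omega_X(\theta)\triangleq\mathbb E|F(B)-F(B^\theta)|.$$

For De Meyer's martingale with a bounded terminal law, $\omega_X(\theta)=O(\theta)$.

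**Theorem 1.3.** *Consider the planar case with terminal law $\mu_0$. There are absolute constants $c_0,C_0,\varepsilon_0>0$ such that the following holds for $0<\varepsilon\le\varepsilon_0$.*

i) *Whatever the dimension of $B$, every $\varepsilon$-optimal martingale satisfies*
$$\omega_X(\theta)\ge c_0\min\big(1,\theta\log(1/\varepsilon)\big)\qquad\text{for all }\theta\in[0,\pi/2].$$

ii) *Some $\varepsilon$-optimal martingale of a planar Brownian motion satisfies*
$$\omega_X(\theta)\le C_0\min\big(1,\theta\log(1/\varepsilon)\big)\qquad\text{for all }\theta\in[0,\pi/2].$$

In these two theorems the terminal law is symmetric and carried by a tripod. The last result shows that the obstruction also occurs for ordinary martingales of probabilities, with no symmetry.

**Theorem 1.4.** *Consider the simplex case with $k\geq2$. Let $p_1\ge\dots\ge p_k>0$ sum to one, and let $\mu^p\triangleq\sum_ip_i\delta_{e_i}$. With $\varphi,\Phi$ the standard Gaussian density and distribution function,*

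$$V_\infty(\mu^p)=\sum_{j=2}^k\frac{2\varphi(q_j)}{j(j-1)},\qquad\text{where }\ 2\Phi(q_j)-1=\sum_{i<j}(p_i-p_j).\tag{3}$$

*If $k\ge4$, no element of $\mathcal P_\infty(\mu^p)$ is Brownian. If $k=3$ and $p$ is not uniform, some element is Brownian.*

For $k=2$, (3) is the formula of [11]. We do not decide the case of the uniform prior on three states.

The underlying obstruction is Tsirelson's theorem [15] that $W$ is a martingale of no Brownian filtration, extended to spider martingales by Barlow, Émery, Knight, Song and Yor [2]. Theorem 1.3 is a sharp quantitative form of it, and its proof follows their idea of comparing the last zeros of two correlated copies. Schramm and Tsirelson [13] treated the $n$-step spider walk by hypercontractivity. Their estimate becomes effective when $\theta^2\log n$ is large, whereas our bound is linear in $\theta$ and applies to martingales which need not stay on the tripod.

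Spider processes are known to arise when time is allocated among independent Brownian motions (Mandelbaum [10], see also [1]). The point here is that *every* solution is forced to contain one. The closest control example we know is that of Cox and Robinson [4]. Their optimal martingale solves an equation with no strong solution, but it still generates a Brownian filtration. Finally, the dual function behind (3) is the "max potential" found by Kobzar, Kohn and Wang [9] for prediction with expert advice.

Section 2 describes the dual problem. Sections 3, 4 and 5 prove Theorems 1.2, 1.3 and 1.4. The appendix states the classical results we use and contains three technical proofs.

**Glossary of notations.**

- $[\![X]\!]$ is the law of $X$, $\preceq$ is the convex order, and $S_+^d$ is the set of nonnegative symmetric matrices.
- $N$ is a standard Gaussian variable. In Sections 4 and 6, $C$ denotes absolute constants which may change from line to line.
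- For $x\in\mathbb R^k$, $x_{(1)}\ge\dots\ge x_{(k)}$ are its ranked coordinates, $\bar x$ is their mean, and $s_j(x)\triangleq\sum_{i<j}(x_{(i)}-x_{(j)})$. Thus $0=s_1\le s_2\le\dots\le s_k$.
- For a real Brownian motion $\beta$ on $[0,1]$, $K_t\triangleq-\min_{s\le t}\beta_s$ and $R\triangleq\beta+K$. The last zero of $R$, at which $\beta$ is minimal, is denoted $g$.

## 2. Properties of the dual problem

### 2.1. Allocation martingales

The two lemmas of this subsection are proved in the appendix.

**Lemma 2.1.** *The function (2) satisfies A1–A5. The set $\Gamma$ consists of the $Q\in S^d_+$ such that $Q\le\sum_i\lambda^ie_ie_i^T$ for some probability vector $\lambda$, and*

$$r(P)=\max\Big\{Tr(\Sigma):\begin{pmatrix}P&\Sigma\\ \Sigma^T&Q\end{pmatrix}\ge0,\ Q\in\Gamma\Big\}.\tag{4}$$

**Definition 2.2.** *An allocation martingale is a continuous martingale $z$ in $\mathbb R^k$ with $z_0=0$ and $d\langle z^i,z^j\rangle_t=\mathbb 1_{i=j}\lambda^i_t\,dt$, where $\lambda_t$ is a probability vector. Its image is $Z\triangleq\sum_iz^ie_i$.*

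The image has its law in $Q_\Gamma$, and $|Z_t|^2-t$ is a martingale. The sum $\beta\triangleq\sum_iz^i$ is a Brownian motion.

**Lemma 2.3.**

i) *Let $Z$ be a martingale of a filtration $\mathcal F$, with law in $Q_\Gamma$. After adjoining an independent $k$-dimensional Brownian motion, there is an allocation martingale $z$ with $\mathbb E[\sum_iz^i_1e_i\mid\mathcal F_1]=Z_1$.*

ii) *Let $X$ be a square-integrable continuous martingale of $\mathcal F$ with absolutely continuous bracket. Then $\Psi_\infty(X)$ is the maximum of $\mathbb E\langle X_1,Z_1\rangle$ over $\mathcal F$-martingales $Z$ with law in $Q_\Gamma$.*

By i), every element of $\mathcal P_\infty(\mu)$ comes from an optimal pair $(X,Z)$ in which $Z$ is the image of an allocation martingale. If this element is Brownian, the pair and the allocation martingale can be taken in a Brownian filtration. Indeed, ii) gives $\Psi_\infty(X)=V_\infty(\mu)$, which is a property of the law of $X$. We then apply ii) and i) to a Brownian realization of $X$.

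### 2.2. Explicit solutions of the HJB equation

Let $\chi$ be an even convex function on $\mathbb R$ whose derivative is concave on $(0,\infty)$. Define

$$w(t,s)\triangleq\mathbb E[\chi(s+\sqrt{1-t}\,N)],\qquad U(t,x)\triangleq\sum_{j=2}^k\frac{w(t,s_j(x))}{j(j-1)}.$$

For $\chi=|\cdot|$, the function $\bar x+U$ is the potential of [9]. Primes on $w$ denote space derivatives.

**Lemma 2.4.** *The function $U$ is $C^{1,2}$ on $[0,1)\times\mathbb R^k$. If $x_i=x_{(j)}$, then*

$$D_i(t,x)\triangleq-(2\partial_tU+\partial_i^2U)(t,x)=\sum_{l=2}^j\frac{w''(t,s_l(x))-w''(t,s_j(x))}{l(l-1)}\ge0.\tag{5}$$

*For every allocation martingale $z$ and every $x\in\mathbb R^k$,*

$$\mathbb E[U(1,x+z_1)]=U(0,x)-\frac12\mathbb E\Big[\int_0^1\sum_i\lambda^i_tD_i(t,x+z_t)dt\Big].\tag{6}$$

*Proof.* On the chamber $x_1\ge\dots\ge x_k$ the $s_j$ are linear, so $U$ is the restriction of a smooth function. Using $w'(t,0)=0$, we find

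$$(\partial_j-\partial_{j+1})U=\frac{w'(s_{j+1})-w'(s_j)}j,\qquad\partial_j^2U=\frac{j-1}jw''(s_j)+\sum_{l>j}\frac{w''(s_l)}{l(l-1)}.$$

Since $s_{j+1}-s_j=j(x_j-x_{j+1})$, the normal derivative vanishes on each wall. At a point of the chamber, the spatial Taylor polynomial of order two is therefore invariant under the adjacent transpositions fixing that point. These generate its stabilizer, so the symmetric function $U$ is $C^{1,2}$.

The equality in (5) follows from $2\partial_tw=-w''$ and $\sum_{l=2}^j\frac1{l(l-1)}=\frac{j-1}j$. The measure $\chi''$ is a mixture of $\delta_0$ and of Lebesgue measures on symmetric intervals. Hence $w''(t,\cdot)$ is nonincreasing on $\mathbb R_+$, which gives the inequality.

Finally, apply Itô's formula on $[0,t]$ and let $t\uparrow1$. This yields (6), since $U$ has quadratic growth and $\nabla U$ has linear growth, uniformly in $t$. □

## 3. Characterization of the solution in the planar case

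For $x\in\mathbb R^2$, let $m(x)\triangleq\max_i\langle e_i,x\rangle$ and $b(x)\triangleq-2\min_i\langle e_i,x\rangle$. These functions are respectively 1- and 2-Lipschitz. If $x=\sum_iz_ie_i$ and $s_j=s_j(z)$, then

$$b(x)=s_3=\sum_iz_i-3\min_iz_i,\qquad m(x)=\tfrac34s_2+\tfrac14s_3,\qquad|x|^2=\tfrac34s_2^2+\tfrac14s_3^2.$$

It follows that

$$|x|\le b(x),\qquad(b(x)-m(x))^2\le b(x)^2-|x|^2.\tag{7}$$

The conditions $x\in\mathbb T$, $s_2=s_3$ and $b(x)=|x|$ are equivalent.

The next lemma shows that if the image of an allocation martingale ends near the tripod, then its radial part is close to a reflecting Brownian motion at all times.

**Lemma 3.1.** *Let $z$ be an allocation martingale with image $Z$, and let $R$ be associated with $\beta=\sum_iz^i$. Assume that $\mathbb E[b(Z_1)^2]\le1+\eta^2$, with $\eta\geq0$. Then for every stopping time $\sigma\le1$,*

$$\|b(Z_\sigma)-R_\sigma\|_{L^2}\le2\eta,\qquad\|m(Z_\sigma)-R_\sigma\|_{L^2}\le3\eta.\tag{8}$$

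*If $\eta=0$, then $Z$ has the law of $W$ and is Markov with respect to the ambient filtration.*

*Proof.* Write $b_t=b(Z_t)$. Two applications of Tanaka's formula give $b=\beta-3M+A$. Here $A$ is continuous and nondecreasing, and $M=\sum_i\int\alpha^idz^i$, where $\alpha$ is predictable with values in the canonical basis of $\mathbb R^3$. Thus $\langle M,\beta\rangle=\langle M\rangle$ and $\langle b\rangle_t=t+3\langle M\rangle_t$. By Itô's formula,

$$\mathbb E[b_\sigma^2-|Z_\sigma|^2]=\mathbb E\Big[2\int_0^\sigma b\,dA+3\langle M\rangle_\sigma\Big]\le\mathbb E[b_1^2-|Z_1|^2]\le\eta^2.\tag{9}$$

Next, $b-R=-3M+A-K$. Since $R\,dK=0$, we have $(b-R)(dA-dK)\le b\,dA$. Therefore

$$\mathbb E[(b_\sigma-R_\sigma)^2]\le\mathbb E\Big[2\int_0^\sigma b\,dA+9\langle M\rangle_\sigma\Big]\le3\eta^2.$$

Together with (7) and (9), this proves (8).

Suppose $\eta=0$. Then $Z$ stays in $\mathbb T$ and $b=R$. The processes $y^i\triangleq z^i-\min_jz^j=z^i+K/3$ are nonnegative, and at most one of them is positive at any time. Moreover $Z=\sum_iy^ie_i$ and $R=\sum_iy^i$. On $\{y^i>0\}$ the other coordinates of $z$ are locally constant, so $\lambda^i=1$ there, almost everywhere.

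Fix $s\le1$ and $\phi_1,\phi_2,\phi_3\in C_c^\infty(0,\infty)$, with average $\bar\phi$. Solve the backward heat equation on $[0,s]\times\mathbb R_+$. Let $v$ be the Neumann solution with terminal value $\bar\phi$, and $v_i$ the Dirichlet solution with terminal value $\phi_i-\bar\phi$. The functions $v_i$, $\partial_tv_i$ and $v_i''$ vanish at $0$, and $\sum_iv_i'(t,0)=0$. By Itô's formula,

$$v(t,R_t)+\sum_iv_i(t,y^i_t)$$

is a martingale with terminal value $\sum_i\phi_i(y^i_s)$. This identifies the conditional law of $Z_s$ given $\mathcal F_t$ with the transition kernel of $W$ (Section 6.1). □

*Proof of Theorem 1.2.* Let $(X,Z)$ be an optimal pair, with $Z$ the image of an allocation martingale $z$. On an extension, take $L$ of law $\mu_\kappa$ with $\mathbb E[L\mid\mathcal F_1]=X_1$. Apply Lemma 2.4 to the strictly convex function $\chi(s)=\int_0^{|s|}\kappa$, whose Fenchel transform we denote $\chi^*$. Since $L\in\mathbb T$,

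$$\langle L,Z_1\rangle\le|L|\,m(Z_1)\le\chi^*(|L|)+\chi(m(Z_1))\le\chi^*(|L|)+\tfrac32U(1,z_1).\tag{10}$$

The last inequality is the convexity of $\chi$, because $\frac32U(1,\cdot)=\frac34\chi(s_2)+\frac14\chi(s_3)$. Taking expectations and using (6),

$$V_\infty(\mu_\kappa)\le\mathbb E[\chi^*(\kappa(|N|))+\chi(|N|)]=\mathbb E[|N|\kappa(|N|)]=\mathbb E\langle F_\kappa(W_1),W_1\rangle\le V_\infty(\mu_\kappa).$$

This gives the value, and shows that the three inequalities in (10) are almost surely equalities.

Equality in the third forces $s_2(z_1)=s_3(z_1)$. Lemma 3.1 then applies with $\eta=0$, so $Z$ is a Walsh Brownian motion. Equality in the second gives $|L|=\kappa(|Z_1|)$, and equality in the first puts $L$ on the ray of $Z_1$. Hence $X_1=L=F_\kappa(Z_1)$, and the Markov property gives the formula for $X_t$.

If this law were Brownian, we could take $z$ in a Brownian filtration. The processes $y^1,y^2,y^3$ of the preceding proof would then contradict Theorem 6.1. □

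**Remark 3.2.** The uniform law on the three unit segments corresponds to $\kappa=2\Phi-1$. The function $u(t,\sum_iz_ie_i)\triangleq\frac32U(t,z)$ is $C^1$ in space and convex on each chamber, hence convex. By (5), it is a $C^{1,2}$ solution of $\partial_tu+\frac12\sup_{P\in\Gamma}Tr(P\nabla^2u)=0$. For this $\kappa$, its terminal value is $C^1$, convex and Lipschitz, with gradient $F_\kappa$ on $\mathbb T$. The example thus falls within the scope of Theorem 1.5 of [7].

## 4. The sensitivity of Brownian approximations

We remain in the planar case. For an integer $n\ge1$, let $t_j\triangleq j/n$ and $J\triangleq\lfloor ng\rfloor$. Almost surely $g$ is not a grid point. Let $\Omega_n$ be the largest oscillation of $\beta$ on a cell $[t_j,t_{j+1}]$. Summing fourth moments over the cells gives $\mathbb E[\Omega_n^4]\le C/n$. In this section, primes refer to a second process.

### 4.1. The lower bound

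We first show that two processes which end near the tripod, and close to each other, must often have their last zeros in the same cell.

**Proposition 4.1.** *Let $z,z'$ be allocation martingales of a common filtration, both satisfying the assumption of Lemma 3.1. Then*

$$\sqrt{2/\pi}\le11\,\mathbb E|Z_1-Z_1'|+3\,\mathbb E[R_1\mathbb 1_{J=J'}]+82\,n\eta.$$

*Proof.* For a grid point $t$, let $\sigma_t\triangleq\inf\{s\ge t:R_s=0\}\wedge1$. Almost surely $\{g>t\}=\{\sigma_t<1\}$, and on this event $|Z_{\sigma_t}|\le b(Z_{\sigma_t})-R_{\sigma_t}$. By optional stopping and (8), every $\mathcal F_t$-measurable unit vector $\xi$ satisfies

$$\big|\mathbb E[\langle\xi,Z_1\rangle\mathbb 1_{g>t}]\big|\le2\eta.\tag{11}$$

The same holds for $Z'$ and $g'$.

Choose $\xi_j\in\{e_1,e_2,e_3\}$, measurable for $\mathcal F_{t_j}$, with $\langle\xi_j,Z'_{t_j}\rangle=m(Z'_{t_j})$. Since $\mathbb 1_{J=j}=\mathbb 1_{g>t_j}-\mathbb 1_{g>t_{j+1}}$, (11) gives

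$$\mathbb E\langle\xi_J,Z_1\rangle\le4n\eta.\tag{12}$$

We next check that $\xi_j$ predicts the final ray of $Z'$ when $g'\le t_j$. Put $\Theta_j\triangleq m(Z_1')-\langle\xi_j,Z_1'\rangle\ge0$ and $t=t_j$. As $K'$ is constant on $[t,\sigma'_t]$, we have $\mathbb E[R_1'\mathbb 1_{g'\le t}]=\mathbb E[R'_t]$. By (8) and (11),

$$\mathbb E[m(Z_1')\mathbb 1_{g'\le t}]\le\mathbb E[R_t']+3\eta,$$
$$\mathbb E[\langle\xi_j,Z_1'\rangle\mathbb 1_{g'\le t}]\ge\mathbb E[m(Z_t')]-2\eta\ge\mathbb E[R_t']-5\eta.$$

Thus $\mathbb E[\Theta_j\mathbb 1_{g'\le t_j}]\le8\eta$. Since $J'<J$ implies $g'\le t_J$, summing over $j$ yields

$$\mathbb E[\Theta_J\mathbb 1_{J'<J}]\le8n\eta.\tag{13}$$

Let $\omega\triangleq\mathbb E|Z_1-Z_1'|$. On $\{J'<J\}$ we use the bound

$$\langle\xi_J,Z_1\rangle\ge m(Z_1)-\Theta_J-2|Z_1-Z_1'|,$$

and on the complement we use $\langle\xi_J,Z_1\rangle\ge-b(Z_1)/2$. With (8), (12) and (13), we get

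$$4n\eta\ge\mathbb E[R_1\mathbb 1_{J'<J}]-\tfrac12\mathbb E[R_1\mathbb 1_{J'\ge J}]-4\eta-8n\eta-2\omega,$$

and therefore

$$3\,\mathbb E[R_1\mathbb 1_{J'<J}]\le\mathbb E[R_1]+4\omega+32n\eta.$$

Now exchange the two processes. By (8), $\mathbb E|R_1-R_1'|\le\omega+6\eta$, so

$$3\,\mathbb E[R_1\mathbb 1_{J<J'}]\le\mathbb E[R_1]+7\omega+50n\eta.$$

Add the last two inequalities and use $\mathbb E[R_1]=\sqrt{2/\pi}$. □

The next lemma quantifies the fact that imperfectly correlated Brownian motions have few common zeros ([15], see also [6]). The test function is of the type used by Varadhan and Williams [16] for Brownian motion in a wedge.

**Lemma 4.2.** *Let $\beta,\beta'$ be Brownian motions of a common filtration with $d\langle\beta,\beta'\rangle_t=\varrho_tdt$ and $\varrho_t\le\cos\theta$, where $0<\theta\le\pi/2$. Put $a\triangleq\theta/(2\pi)$. Then for $0<\delta\le1$,*

$$\mathbb E\Big[\int_0^1\mathbb 1_{R_t'\le\delta}\,dK_t\Big]\le24\,\delta^a.$$

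*Proof.* Let $\tau\triangleq\tan(\theta/2)$, and consider the complex process $\zeta=x+iy$ with

$$x\triangleq\delta+R+R',\qquad y\triangleq(R-R')/\tau.$$

It satisfies $x\ge\delta$ and $|\arg\zeta|\le(\pi-\theta)/2$. In particular $|\zeta|\le x/\sin(\theta/2)\le x/(2a)$. We apply Itô's formula to the harmonic function $\psi(\zeta)\triangleq\mathrm{Re}(\zeta^{1-a})$, whose gradient is bounded on this region.

*The second order term is nonnegative.* Since $(1+a)(\pi-\theta)\le\pi$,

$$\psi_{yy}=-\psi_{xx}=a(1-a)\,\mathrm{Re}(\zeta^{-1-a})\ge0.$$

Moreover $\langle x,y\rangle=0$. As $\tau^2=(1-\cos\theta)/(1+\cos\theta)$, we also have

$$d\langle y\rangle=2(1-\varrho)\tau^{-2}dt\ge2(1+\varrho)dt=d\langle x\rangle.$$

*The boundary terms are positive.* We have $1\pm i/\tau=e^{\pm i(\pi-\theta)/2}/\sin(\theta/2)$ and $a|\arg\zeta|\le\theta/4$. The coefficients of $dK$ and $dK'$ are therefore

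$$(1-a)\,\mathrm{Re}\big[(1\pm i/\tau)\zeta^{-a}\big]\ge(1-a)\frac{\sin(\theta/4)}{\sin(\theta/2)}|\zeta|^{-a}\ge\tfrac38|\zeta|^{-a}.$$

When $R=0$ and $R'\le\delta$, we have $|\zeta|\le\delta/a$. Since $a^a\ge2/3$, the coefficient of $dK$ is then at least $\delta^{-a}/4$.

*The terminal term is bounded.* We have

$$\psi(\zeta)\le|\zeta|^{1-a}\big(\cos(\arg\zeta)+a\pi/2\big)\le2x|\zeta|^{-a}\le2x^{1-a}.$$

As $\mathbb E[x_1]\le3$, this gives $\mathbb E[\psi(\zeta_1)]\le6$. Since $\psi(\zeta_0)\ge0$, the lemma follows. □

*Proof of Theorem 1.3 i).* Let $X$ be $\varepsilon$-optimal, with $\varepsilon\le1$. Adding coordinates to $B$ does not change $\omega_X$. By Lemma 2.3, we may thus assume that the filtration of $B$ carries an allocation martingale whose image satisfies $\mathbb E\langle X_1,Z_1\rangle\ge1-\varepsilon$.

Take $L$ of law $\mu_0$ with $\mathbb E[L\mid\mathcal F_1]=X_1$. Since $\mathbb E|X_1|^2\le\mathbb E|L|^2=\mathbb E|Z_1|^2=1$,

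$$\|X_1-Z_1\|_{L^2}\le\sqrt{2\varepsilon},\qquad\|L-Z_1\|_{L^2}\le\sqrt{2\varepsilon}.\tag{14}$$

As $b(L)=|L|$, we get $\|b(Z_1)\|_{L^2}\le1+2\sqrt{2\varepsilon}$. Lemma 3.1 therefore applies with $\eta=4\varepsilon^{1/4}$.

Fix $\theta\in(0,\pi/2]$, and build $z'$ from $B^\theta$ as $z$ is built from $B$. Both are allocation martingales of the filtration of $(B,\widetilde B)$. The processes $\beta$ and $\beta'$ are stochastic integrals of unit vectors against $B$ and $B^\theta$, so $\varrho_t\le\cos\theta$.

On $\{J=J'\}$ we have $R'_g\le\beta'_g-\beta'_{g'}\le\Omega_n'$. Take $\delta=n^{-1/8}$. The balayage formula (19), the Cauchy–Schwarz inequality and Lemma 4.2 give

$$\mathbb E[R_1\mathbb 1_{J=J'}]\le\mathbb E\Big[\int_0^1\mathbb 1_{R'_t\le\delta}\,dK_t\Big]+\mathbb P(\Omega_n'>\delta)^{1/2}\le24n^{-a/8}+Cn^{-1/4}.$$

Choose $n=\lceil\varepsilon^{-1/8}\rceil$, so that $n\eta\le8\varepsilon^{1/8}$. Proposition 4.1 and (14) yield

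$$\omega_X(\theta)\ge\tfrac1{14}-C\varepsilon^{\theta/(128\pi)}.\tag{15}$$

Hence $\omega_X\ge1/28$ on $[\theta_0,\pi/2]$, where $\theta_0=C_1/\log(1/\varepsilon)$ for an absolute constant $C_1$. Choose $\varepsilon_0\le1/e$ so that $\theta_0\le\pi/4$.

It remains to treat $0<\theta<\theta_0$. The pair $(B^s,B^{s+\theta})$ has the law of $(B,B^\theta)$, so $\omega_X(j\theta)\le j\,\omega_X(\theta)$ for every integer $j\geq1$. With $j=\lceil\theta_0/\theta\rceil$ we have $j\theta\in[\theta_0,2\theta_0]$, and thus $\omega_X(\theta)\ge\theta/(56\theta_0)$. □

### 4.2. The upper bound

The construction uses the following estimate, proved in the appendix.

**Lemma 4.3.** *Let $\beta'=\cos\theta\,\beta+\sin\theta\,\widetilde\beta$, where $\widetilde\beta$ is an independent copy of $\beta$ and $0\le\theta\le\pi/4$. If $n$ is a power of 2, then $\mathbb E[R_1\mathbb 1_{J\ne J'}]\le C\theta\log_2n$.*

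*Proof of Theorem 1.3 ii).* Let $B=(\beta,\beta^*)$, and let $n\ge2$ be a power of 2. For $1\le j\le n$, let $\xi_j\in\{e_1,e_2,e_3\}$ record the tercile in which $\beta^*_{t_j}-\beta^*_{t_{j-1}}$ falls, and put $\xi_0\triangleq\xi_n$. The vectors $\xi_0,\dots,\xi_{n-1}$ are independent, uniform, and independent of $\beta$. Let $X$ be the martingale with terminal value

$$X_1\triangleq R_1\xi_J,$$

which has law $\mu_0$.

Define the predictable process $h$ by $h=0$ on $[0,t_1]$ and $h=\xi_j$ on $(t_j,t_{j+1}]$ for $1\le j<n$. With the notation of (19), $Z\triangleq\int h_{g_s}d\beta_s$ has its law in $Q_\Gamma$, and

$$X_1\mathbb 1_{J\ge1}=Z_1+\sum_{j=1}^{n-1}\xi_j(K_{t_{j+1}}-K_{t_j}).$$

The arcsine law gives $\mathbb P(J=0)\le n^{-1/2}$. By Lemma 2.3 ii) and the independence of the $\xi_j$,

$$\Psi_\infty(X)\ge\mathbb E\langle X_1,Z_1\rangle\ge1-\mathbb E[R_1^2\mathbb 1_{J=0}]-\mathbb E[R_1\Omega_n]\ge1-Cn^{-1/4}.$$

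So $X$ is $\varepsilon$-optimal for some $n$ with $\log_2n\le C\log(1/\varepsilon)$.

We always have $\omega_X\le2$. For $\theta\le\pi/4$, with primes referring to $B^\theta$,

$$|X_1-X_1'|\le|R_1-R_1'|+2R_1\mathbb 1_{\xi_J\ne\xi'_J}+2R_1\mathbb 1_{J\ne J'}.$$

The first term is at most $2\sup|\beta-\beta'|$, whose mean is at most $C\theta$. The second also has mean at most $C\theta$, because $\mathbb P(\xi_j\ne\xi_j')\le C\theta$ and the labels are independent of $\beta$. Lemma 4.3 bounds the third. □

## 5. Martingales of probabilities

We now prove Theorem 1.4. In the simplex case, an allocation martingale equals its image.

### 5.1. The value and the optimality condition

The linear forms $\sum_{i<j}(x_i-x_j)$ are orthogonal to each other and to $\bar x$, with squared norms $j(j-1)$. Hence, for vectors $x,y$ with nonincreasing coordinates,

$$\langle x,y\rangle=k\bar x\bar y+\sum_{j=2}^k\frac{s_j(x)s_j(y)}{j(j-1)}.\tag{16}$$

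Take $\chi=|\cdot|$ in Lemma 2.4, so that $w(0,s)=s(2\Phi(s)-1)+2\varphi(s)$. With $y=e_1$, (16) gives $\max_ix_i=\bar x+U(1,x)$. By (6), every allocation martingale satisfies

$$\mathbb E[\max_i(x_i+z^i_1)]\le u(x)\triangleq\bar x+U(0,x).\tag{17}$$

Since $0\le q_2\le\dots\le q_k<\infty$, there is a nonincreasing vector $c$ with $s_j(c)=q_j$ for $j\geq2$. We have $w'(0,q_j)=s_j(p)$, so $\nabla u(c)=p$ by (16).

Here $w''(t,\cdot)$ is strictly decreasing on $\mathbb R_+$, so $D_i(t,x)>0$ exactly when $x_i<x_{(2)}$. Writing $y\triangleq c+z$, equality holds in (17) at $x=c$ if and only if

$$\lambda^i_t=0\quad dt\otimes d\mathbb P\text{-a.e. on }\{y^i_t<(y_t)_{(2)}\},\quad\text{for every }i.\tag{18}$$

Some allocation martingale achieves equality. To see this, on each interval $[j/n,(j+1)/n)$ give full speed to a coordinate of $y$ which leads at time $j/n$. The function $D_i(t,\cdot)$ is Lipschitz, is bounded by $(1-t)^{-1/2}$, and vanishes where $i$ leads. By dominated convergence, the integral term in (6) tends to $0$ as $n\to\infty$. The compactness of $Q_\Gamma$, Lemma 2.3 i) and Jensen's inequality then provide the required $z$.

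For such a $z$, let $L=e_I$, where $I$ maximizes $y^i_1$. By (17), for all $x$,

$$u(x)\ge\mathbb E\langle L,x+z_1\rangle=u(c)+\langle\mathbb E[L],x-c\rangle.$$

Therefore $\mathbb E[L]=\nabla u(c)=p$. So $L$ has law $\mu^p$, and $\mathbb E\langle L,z_1\rangle=u(c)-\langle p,c\rangle$.

Conversely, if $[\![X_1]\!]\preceq\mu^p$, then $X_1$ is a probability vector with mean $p$. For every allocation martingale,

$$\mathbb E\langle X_1,z_1\rangle\le\mathbb E[\max_i(c_i+z^i_1)]-\langle p,c\rangle\le u(c)-\langle p,c\rangle.$$

Hence $V_\infty(\mu^p)=u(c)-\langle p,c\rangle$, which is (3) by (16). We have also shown that an allocation martingale belongs to an optimal pair of its filtration if and only if it satisfies (18).

### 5.2. Four states or more

Let $k\ge4$, and suppose that an allocation martingale of a Brownian filtration satisfies (18). Almost surely, each $y^i$ is then locally constant on $\{t:y^i_t<(y_t)_{(2)}\}$. We obtain a contradiction by following the third largest coordinate, $\ell_t\triangleq(y_t)_{(3)}$.

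*Step 1: $\ell$ is nonincreasing.* For a rational $a$ and distinct $i,j,l$, let

$$\Pi\triangleq(y^i-a)_+(y^j-a)_+(y^l-a)_+.$$

The coordinates are orthogonal. By Tanaka's formula, the finite variation part of $\Pi$ is a sum of three terms of the form $\frac12\int(y^j-a)_+(y^l-a)_+d\Lambda^i$, where $\Lambda^i$ is the local time of $y^i$ at $a$. Near a time at which $y^i=a<\min(y^j,y^l)$, the process $y^i$ is constant, and so is $\Lambda^i$. These terms therefore vanish.

Thus $\Pi$ is a nonnegative local martingale, and stays at $0$ once it is there. If $\ell_s<a<\ell_t$ with $s<t$, all these products vanish at time $s$ while one is positive at time $t$. This is impossible.

*Step 2: $\ell$ falls below $c_k$ with positive probability.* Suppose $y^i_t<\ell_t$. Going backward in time, $y^i$ is constant as long as it is below $\ell$, and $\ell$ can only increase. Hence $y^i_t=c_i$. It follows that $y^i_t\ge\min(\ell_t,c_k)$ for all $i$ and $t$. Since $\sum_iy^i_1$ is a nondegenerate Gaussian variable, $\mathbb P(\ell_1<c_k)>0$.

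Let $T\triangleq\inf\{t:\ell_t\le c_k\}\wedge1$ and $v^i\triangleq y^i-\ell$. If $T<1$, then on $[T,1]$ the $v^i$ are nonnegative and at most two of them are positive. We will show that $\ell$ is constant on $[T,1]$. Since $\ell_T\ge c_k$, this contradicts Step 2.

*Step 3: after $T$, $\ell$ is locally constant on $\{v\ne0\}$.* Fix $i$ and a rational $s$, and set

$$S\triangleq\inf\{t\ge s\vee T:v^j_t=0\text{ for all }j\ne i\}\wedge1,\qquad S'\triangleq\inf\{t\ge S:v^i_t=0\}\wedge1.$$

The $k-1\ge3$ processes $v^j_{t\wedge S'}-v^j_{t\wedge S}$, $j\ne i$, satisfy the assumptions of Theorem 6.1, so they vanish. On $[S,S']$ the monotone process $\ell$ thus coincides with a continuous martingale, and is constant.

Now consider an interval $[s,s']\subset(T,1)$ with rational endpoints on which $v^i>0$. By the above, $\ell$ is constant on the part of it after $S$. On the part before $S$, two of the $v^j$ are positive, so the coordinates equal to $\ell$ are locally constant by (18). Hence $\ell$ is constant on $[s,s']$.

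*Step 4: conclusion.* Let $S_0\triangleq\inf\{t\ge T:v_t=0\}\wedge1$. By Step 3, $\ell$ is constant on $[T,S_0]$, and $(v^i+v^j)\,d\ell=0$ after $T$. For $i\ne j$, the product $v^iv^j$ is therefore a nonnegative local martingale after $S_0$, started from $0$. It vanishes identically.

Theorem 6.1 now applies to the $k$ processes $v^i_t-v^i_{t\wedge S_0}$. As in Step 3, it shows that $\ell$ is constant on $[S_0,1]$. This is the desired contradiction. By the remark following Lemma 2.3, no element of $\mathcal P_\infty(\mu^p)$ is Brownian.

### 5.3. Three states

Let $k=3$ and let $p$ be nonuniform, so that $c_1>c_3$. From a real Brownian motion $B$ we construct a process $y$, started at $c$, in which only the middle coordinate moves. Systems of this kind are studied by Ichiba and Karatzas [8].

Two kinds of phases alternate. In the first kind, a largest coordinate is frozen. For the other two, set $d\Delta=dB$ with $\Delta=y^j-y^l$ at the start of the phase, and

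$$dy^j=\mathbb 1_{\Delta>0}\,dB,\qquad dy^l=-\mathbb 1_{\Delta\le0}\,dB.$$

Then $\Delta=y^j-y^l$ throughout, and only the higher of the two moves. The phase ends when it reaches the frozen coordinate. In the second kind, symmetrically, the smallest coordinate is frozen, and the lower of the other two moves until it reaches it.

By Tanaka's formula, $\max_iy^i$ is nondecreasing and $\min_iy^i$ is nonincreasing. In every completed phase after the first, $|\Delta|$ therefore goes from $0$ to at least $c_1-c_3$. By continuity of $B$, there are finitely many phases in $[0,1]$. The process $z=y-c$ is an allocation martingale of the filtration of $B$ and satisfies (18). This completes the proof of Theorem 1.4. □

## 6. Appendix

### 6.1. Auxiliary results

**Spider martingales.** The following result is proved in [2], extending [15].

**Theorem 6.1.** *In a Brownian filtration, let $M^1,\dots,M^n$, with $n\ge3$, be continuous nonnegative adapted processes started at $0$. Assume that for $i\ne j$, $M^iM^j=0$ and $M^i-M^j$ is a local martingale. Then all the $M^i$ vanish identically.*

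**Walsh's Brownian motion** (see [3]). The process $W$ is a continuous martingale which spends no time at $0$, with $d\langle W\rangle_t=e_ie_i^Tdt$ on the $i$-th ray. Its law therefore lies in $Q_\Gamma$. If $f$ equals $\phi_i$ on the $i$-th ray and $\bar\phi$ is the average of the $\phi_i$, its semigroup is

$$P_tf(se_i)=P^+_t\bar\phi(s)+P^0_t(\phi_i-\bar\phi)(s).$$

Here $P^+$ and $P^0$ are the semigroups of Brownian motion reflected and killed at $0$.

**Convex order** (see [14]). If $X_1$ is $\mathcal F_1$-measurable and $[\![X_1]\!]\preceq\mu$, then on an extension of the space there is $L$ of law $\mu$ with $\mathbb E[L\mid\mathcal F_1]=X_1$.

**Reflecting Brownian motion** (see [12], Chapters III and VI). The pair $(K_1,R_1)$ has density $\sqrt{2/\pi}\,(x+y)e^{-(x+y)^2/2}$ on $\mathbb R_+^2$. Let $g_s$ be the last zero of $R$ before time $s$. For a bounded predictable $h$, the balayage formula reads

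$$h_gR_1=\int_0^1h_{g_s}\,d\beta_s+\int_0^1h_s\,dK_s.\tag{19}$$

### 6.2. Technical proofs

*Proof of Lemma 2.1.* The function $V$ is the integral of a norm. It is therefore nonnegative and nondegenerate, Lipschitz for the Wasserstein distance of order 1, homogeneous, and affine in $\nu$. These are A1–A4. It remains to prove A5, the quasiconvexity of $X\mapsto r(cov(X))$ on $L^2$, and the two formulas.

Let $\Gamma'$ be the compact convex set described in the statement. Let $\tau(P,Q)$ be the largest trace of $\Sigma$ for which the block matrix in (4) is nonnegative. By Lemma 2.1 of [7], $\tau(P,Q)$ is the supremum of $\mathbb E\langle X,Y\rangle$ over centered variables with covariances $P$ and $Q$, even when the law of one of them is prescribed.

Given a centered $X$ with covariance $P$, choose $Y\in\{\pm e_i\}$ maximizing $\langle X,Y\rangle$. Then $cov(Y)\le\mathbb E[YY^T]\in\Gamma'$, so $V([\![X]\!])\le\max_{\Gamma'}\tau(P,\cdot)$. Conversely, if $Y$ has law $\sum_i\frac{\lambda^i}2(\delta_{e_i}+\delta_{-e_i})$, then $V([\![X]\!])\ge\mathbb E\langle X,Y\rangle$ for every centered $X$. Since $\tau(P,\cdot)$ is nondecreasing, we obtain $r(P)=\max_{\Gamma'}\tau(P,\cdot)$.

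Replacing $Y$ by $\mathbb E[Y\mid X]$ keeps its covariance in $\Gamma'$. So $X\mapsto r(cov(X))$ is the support function of the set of centered $Y\in L^2$ with $cov(Y)\in\Gamma'$. This gives A5. That set is closed and convex, so the bipolar theorem gives $G=\Gamma'$, as in the proof of Lemma 2.3 of [7]. Hence $\Gamma=\Gamma'$. □

*Proof of Lemma 2.3.* We write $\mathsf A^+$ for the Moore–Penrose inverse of a matrix $\mathsf A$.

i) Let $Q_t=d\langle Z\rangle_t/dt$. Choose measurably a probability vector $\lambda_t$ with $Q_t\le\mathsf A_t\mathsf A_t^T$, where $\mathsf A_t$ has columns $\sqrt{\lambda^i_t}\,e_i$. Then $\mathsf A^+Q(\mathsf A^+)^T\le I_k$. If $B^*$ is the adjoined Brownian motion, the formula

$$d\widehat B=\mathsf A^+dZ+\big(I_k-\mathsf A^+Q(\mathsf A^+)^T\big)^{1/2}dB^*$$

defines a $k$-dimensional Brownian motion. Put $dz^i=\sqrt{\lambda^i}\,d\widehat B^i$. The range of $Q$ is contained in that of $\mathsf A$, so $\mathsf A\mathsf A^+dZ=dZ$. Thus $\sum_iz^ie_i-Z$ is the integral against $B^*$ of a bounded $\mathcal F$-predictable process. Its conditional expectation given $\mathcal F_1$ is zero.

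ii) Applying (4) to the density of the bracket of $(X,Z)$ gives $\mathbb E\langle X_1,Z_1\rangle\le\Psi_\infty(X)$. For equality, let $P_t=d\langle X\rangle_t/dt$, choose measurably a maximizer $(\Sigma_t,Q_t)$ in (4), and put $Z=\int\Sigma^TP^+dX$. Its bracket has density $\Sigma^TP^+\Sigma\le Q$, and its bracket with $X$ has density $PP^+\Sigma=\Sigma$. □

*Proof of Lemma 4.3.* If $J\ne J'$, some dyadic interval $I=[s,t]$ of length $l\ge2/n$ contains $g$ and $g'$ in different halves. For a continuous $f$, let $\Delta_I(f)$ be its minimum on the left half minus its minimum on the right half. For this $I$ we have $\Delta_I(\beta)\Delta_I(\beta')\le0$. We also have

$$|\Delta_I(\beta')-\cos\theta\,\Delta_I(\beta)|\le\sin\theta\ \mathrm{osc}_I(\widetilde\beta).$$

Hence $|\Delta_I(\beta)|\le\tan\theta\ \mathrm{osc}_I(\widetilde\beta)$. For fixed $I$, this bound is independent of $\beta$ and has mean at most $C\theta\sqrt l$.

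We claim that for $x>0$,

$$\mathbb E\big[R_1\mathbb 1_{g\in I}\mathbb 1_{|\Delta_I(\beta)|\le x}\big]\le Cx\sqrt{l/t}.\tag{20}$$

Granting this, $I$ contributes at most $C\theta\,l/\sqrt t$. The sum of $l/\sqrt t$ over the dyadic intervals of length $l$ is at most 2, and there are $\log_2n$ possible lengths. The lemma follows.

To prove (20), let $H_1\triangleq\beta_s-\min_I\beta$ and $H_2\triangleq\beta_t-\min_I\beta$. The process $R$ has a zero in $I$ if and only if $R_s\le H_1$, and in that case $R_t=H_2$. Moreover $\mathbb E[R_1\mathbb 1_{g\le t}\mid\mathcal F_t]=R_t$. The variable $R_s$ is independent of the increments of $\beta$ on $I$, and

$$\mathbb P(R_s\le y)\le\min(1,y/\sqrt s)\le(y+\sqrt l)/\sqrt t.$$

The left-hand side of (20) is therefore at most

$$t^{-1/2}\,\mathbb E\big[(H_1+\sqrt l)H_2\,\mathbb 1_{|\Delta_I(\beta)|\le x}\big].$$

By scaling, it suffices to bound this last expectation by $Cx$ when $l=2$.

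Seen from the midpoint of $I$, the path then consists of two independent Brownian motions of duration 1. Let $(K^{(1)},R^{(1)})$ and $(K^{(2)},R^{(2)})$ be the associated terminal pairs. We have $|\Delta_I(\beta)|=|K^{(1)}-K^{(2)}|$, and $H_1,H_2$ are at most the sum of these four variables. The density recalled in Section 6.1 gives

$$\sup_y\ \mathbb E\big[(1+K^{(1)}+R^{(1)})^2\,\mathbb 1_{|K^{(1)}-y|\le x}\big]\le Cx.$$

Conditioning on the second pair completes the proof. □
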